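# A SHORT PROOF OF THE $O(\sqrt{n}L)$ ITERATION BOUND FOR TONE'S LARGE-STEP LOGARITHMIC BARRIER FUNCTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

Tone (1989) proved that his large-step logarithmic barrier function algorithm for linear programming stops in $O(\sqrt{n}L)$ iterations when it starts from an interior feasible pair whose primal-dual potential is $O(\sqrt{n}L)$. Here $n$ is the number of variables and $L$ is the data length. We give a short, self-contained proof for the same algorithm with the same parameters. A single linearization of the potential serves both kinds of step, and the dual step reduces to comparing the values of one function at a short vector and at a long vector.

**Keywords:** Linear programming, interior point algorithm, barrier function, potential function, dual step, complexity

## 1. Introduction

Many of the interior point methods that followed Karmarkar [5] measure their progress by a substitute function, which allows the step size to be chosen by a line search. Roos and Vial [9] used the logarithmic barrier function in this way and obtained a bound of $O(nL)$ iterations. Ye [12] and Freund [2] obtained $O(\sqrt{n}L)$ with the primal-dual potential function of Tanabe, Todd and Ye. (See Todd [10] for a survey.)

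Tone [11] joined the two approaches. His algorithm searches on the barrier function, keeps the barrier parameter proportional to the duality gap, and attains Ye's bound. His proof combines lemmas of Roos and Vial, lemmas of Ye, and an auxiliary "gap function".

The shortest arguments known to us for bounds of this type are the textbook analyses of Ye's method (Goemans [3], Bertsimas and Tsitsiklis [1], Ye [13]), which are easily adapted to Tone's line search. They treat the primal step by linearizing the logarithm of the duality gap. The dual step gets a second and longer argument, which estimates the contraction of the gap and the change in centrality separately and then balances the two.

This note removes the second argument. The linearization used for the primal step bounds the change of potential in a dual step by $H(p)-H(w^0)$, where $H(v)$ behaves like $\|v\|^2/2$ near the origin. The vector $p$ is short by the rule of the algorithm, and $w^0$ is always long. Nothing more is needed.

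The ingredients are known. The linearization and the logarithmic estimate go back to Karmarkar [5], and our primal case is essentially the computation in [12]. The function $H$ is the primal-dual barrier function used by Roos, Terlaky and Vial [8]. The vector $w^0$ is the scaled gradient of the potential, and lower bounds on the length of such gradients underlie the methods of Kojima, Mizuno and Yoshise [6], Gonzaga and Todd [4] and Nesterov [7]. Our contribution is the resulting treatment of the dual step, which we have not seen elsewhere. No result from these works is assumed below.

## 2. Problem and Barrier Functions

Let $A$ be an $(m,n)$ matrix of rank $m$, and consider

$$\langle P\rangle\quad \min\{c^Tx : Ax=b,\ x\ge 0\},\qquad\qquad \langle D\rangle\quad \max\{b^Ty : s=c-A^Ty\ge 0\}.$$

A feasible pair $(x,s)$ is *interior* if $x>0$ and $s>0$. The duality gap of a feasible pair is $c^Tx-b^Ty=x^Ts$. We write $e$ for the all-one vector, $X$ for $\mathrm{diag}(x)$ and $\|\cdot\|$ for the Euclidean norm.

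The barrier function and the primal-dual potential function are

$$f(x,\mu)=\frac{c^Tx}{\mu}-\sum_{j=1}^n\ln x_j,\qquad f_{PD}(x,s)=\rho\ln(x^Ts)-\sum_{j=1}^n\ln(x_js_j). \tag{2.1}$$

For a vector $v>-e$, put

$$H(v)=\sum_{j=1}^n\bigl(v_j-\ln(1+v_j)\bigr). \tag{2.2}$$

Each summand is nonnegative, strictly convex, and tends to infinity at both ends of $(-1,\infty)$. Thus $H$ is strictly convex and has compact level sets.

## 3. Algorithm and Complexity

We state one iteration of Tone's algorithm, leading from $(x^0,s^0)$ to $(x^1,s^1)$.

**[Algorithm A]** (Tone [11])

Fix $\rho=n+\nu\sqrt n$ with $\nu\ge1$, and $\alpha=0.4$. From an interior feasible pair $(x^0,s^0)$ with $s^0=c-A^Ty^0$, compute

$$\mu^0=(x^0)^Ts^0/\rho, \tag{3.1}$$

$$y=\bigl(A(X^0)^2A^T\bigr)^{-1}AX^0(X^0c-\mu^0e),\qquad s=c-A^Ty,\qquad p=\frac{X^0s}{\mu^0}-e. \tag{3.2}$$

* *Primal step*, if $\|p\|\ge\alpha$. Keep $(y^1,s^1)=(y^0,s^0)$, and let $x^1$ minimize $f(\cdot,\mu^0)$ over the positive points $x^0-\beta X^0p$ with $\beta\ge0$.
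* *Dual step*, if $\|p\|<\alpha$. Keep $x^1=x^0$, and let $(y^1,s^1)=(y,s)$.

Repeat until $(x^k)^Ts^k<2^{-L}$.

We express both the old pair and the new pair in terms of the *old* parameter $\mu^0$:

$$w^0=\frac{X^0s^0}{\mu^0}-e,\qquad w^1=\frac{X^1s^1}{\mu^0}-e. \tag{3.3}$$

The first two lemmas are standard.

**[Lemma 1]**

For $v>-e$,

$$\frac{\|v\|^2}{2(1+\|v\|)}\le H(v),\qquad\text{and}\qquad H(v)\le\frac{\|v\|^2}{2(1-\|v\|)}\quad\text{if }\|v\|<1.$$

Proof. See Appendix 1.

**[Lemma 2]**

$AX^0p=0$ and $p^Tw^0=\|p\|^2$.

Proof. See Appendix 2.

The third lemma applies to both kinds of step.

**[Lemma 3]**

For any positive vectors $x^1$ and $s^1$,

$$f_{PD}(x^1,s^1)-f_{PD}(x^0,s^0)\le H(w^1)-H(w^0).$$

Proof. By $\ln t\le t-1$ and (3.1),

$$\rho\ln\frac{(x^1)^Ts^1}{(x^0)^Ts^0}\le\frac{(x^1)^Ts^1-(x^0)^Ts^0}{\mu^0}=\sum_{j=1}^n(w^1_j-w^0_j).$$

Now subtract $\displaystyle\sum_j\ln\frac{x^1_js^1_j}{x^0_js^0_j}=\sum_j\ln\frac{1+w^1_j}{1+w^0_j}$ from both sides. Q.E.D.

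**[Theorem 1]**

Let Algorithm A start from an interior feasible pair $(x^0,s^0)$. Then every iteration is well defined, produces an interior feasible pair, and lowers $f_{PD}$ by at least $1/20$. Every index $k$ at which the stopping test fails satisfies

$$k\le 20\bigl(f_{PD}(x^0,s^0)+\nu\sqrt n\,L\ln2\bigr). \tag{3.4}$$

In particular, if $\nu=O(1)$ and $f_{PD}(x^0,s^0)=O(\sqrt nL)$, the algorithm terminates in $O(\sqrt nL)$ iterations.

Proof.

By Lemma 3, the decrease of $f_{PD}$ follows once we show $H(w^1)-H(w^0)\le-1/20$.

*The case $\|p\|<\alpha$.* Here $w^1=p>-e$, so $s^1>0$. By (3.1) we have $e^Tw^0=\rho-n\ge\sqrt n$, and hence $\|w^0\|\ge1$. Since $r^2/(1+r)$ increases for $r\ge0$, Lemma 1 gives

$$H(w^1)-H(w^0)\le\frac{0.4^2}{2(1-0.4)}-\frac14=\frac2{15}-\frac14<-\frac1{20}. \tag{3.5}$$

*The case $\|p\|\ge\alpha$.* By Lemma 2, the point $x=x^0-\beta X^0p$ satisfies $Ax=b$. The vector $w(\beta)=Xs^0/\mu^0-e$ is given by

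$$1+w_j(\beta)=(1+w^0_j)(1-\beta p_j).$$

Since $x^Ts^0=c^Tx-b^Ty^0$, the quantities $f(x,\mu^0)$ and $H(w(\beta))$ differ by a constant. So the line search minimizes $H$ along a ray, and the minimizer exists and is unique by the properties noted after (2.2). Compare it with the trial step $\beta=1/(4\|p\|)$, for which $\|\beta p\|=1/4$ and thus $x>0$. By Lemmas 2 and 1,

$$H(w^1)-H(w^0)\le H(w(\beta))-H(w^0)=-\beta p^Tw^0+H(-\beta p)\le-\frac{\|p\|}{4}+\frac1{24}<-\frac1{20}. \tag{3.6}$$

*The number of iterations.* Each product $x_js_j$ is at most $x^Ts$, so $f_{PD}(x,s)\ge\nu\sqrt n\ln(x^Ts)$. If $(x^k)^Ts^k\ge2^{-L}$, it follows that

$$-\nu\sqrt n\,L\ln2\le f_{PD}(x^k,s^k)\le f_{PD}(x^0,s^0)-k/20,$$

which is (3.4). Q.E.D.

## 4. Concluding Remarks

### 4.1 On the dual step

The usual analysis writes

$$f_{PD}(x,s)=\nu\sqrt n\ln(x^Ts)+\Bigl[n\ln(x^Ts)-\sum_j\ln(x_js_j)\Bigr]$$

and, with variations in detail, establishes four facts about a dual step:

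1. The new gap is at most $(n+\alpha\sqrt n)/(n+\nu\sqrt n)$ times the old one.
2. The logarithm of this factor, multiplied by $\nu\sqrt n$, stays below a negative constant for all $n$.
3. At the old pair the bracket is at least $n\ln n$, by the arithmetic-geometric mean inequality.
4. At the new pair the bracket exceeds $n\ln n$ by less than the gain in item 2.

In [11] these appear as Lemma 1, Lemma 6 and an inequality quoted from Ye. The single line (3.5) replaces all four. It requires no extra tools, because Lemma 3 and the integral behind Lemma 1 are already needed for the primal step. The dimension enters the one-step analysis only through $\|w^0\|\ge1$.

### 4.2 On updating $\mu$

Consider

$$\Phi(x,s,\mu)=(\rho-n)\ln\mu+H\Bigl(\frac{Xs}{\mu}-e\Bigr)=\rho\ln\mu+\frac{x^Ts}{\mu}-\sum_j\ln(x_js_j)-n.$$

Its minimum over $\mu>0$ is attained at $\mu=x^Ts/\rho$ and equals $f_{PD}(x,s)+\rho-n-\rho\ln\rho$. Algorithm A is therefore a block descent method for $\Phi$: the primal step lowers it in $x$, the dual step lowers it in $s$, and (3.1) minimizes it in $\mu$. This explains why Lemma 3 may hold $\mu$ fixed. Viewing potential reduction in such an extended space is in the spirit of Nesterov [7].

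### 4.3 On the choice of $\alpha$ and $\rho$

Let $0<\alpha<1$ and $\nu>0$ be arbitrary. Using $\|w^0\|\ge\nu$ in (3.5) and the trial step $\beta=1/(1+\|p\|)$ in (3.6), we find that each iteration lowers $f_{PD}$ by at least

$$\delta=\min\Bigl\{\frac{\alpha^2}{2(1+\alpha)},\ \frac{\nu^2}{2(1+\nu)}-\frac{\alpha^2}{2(1-\alpha)}\Bigr\}.$$

Whenever $\delta>0$, the bound (3.4) holds with $1/\delta$ in place of $20$. This includes every $\alpha<1/2$ when $\nu\ge1$.

### 4.4 On the step size

The line search was used only for comparison with one trial point. Theorem 1 therefore holds for any rule that returns a positive point of the ray at which $f(\cdot,\mu^0)$ is no larger than at the trial point. The same is true with $f_{PD}(\cdot,s^0)$ in place of $f(\cdot,\mu^0)$, as one sees by applying Lemma 3 to the trial point. Thus the proof also covers Ye's version [12], which searches on the potential.

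## Appendix

**Appendix 1.** (Proof of Lemma 1)

For $t>-1$,

$$t-\ln(1+t)=t^2\int_0^1\frac{u\,du}{1+tu}.$$

When $t=v_j$, the denominator is positive and lies between $1-\|v\|$ and $1+\|v\|$. Since $\int_0^1u\,du=1/2$, summing over $j$ gives both inequalities. Q.E.D.

**Appendix 2.** (Proof of Lemma 2)

The definition of $y$ in (3.2) says that $A(X^0)^2(c-A^Ty)=\mu^0AX^0e$, that is, $AX^0p=0$. Also $w^0-p=X^0A^T(y-y^0)/\mu^0$. Therefore

$$p^T(w^0-p)=(AX^0p)^T(y-y^0)/\mu^0=0.$$

Q.E.D.

## References

[1] D. Bertsimas and J. N. Tsitsiklis, *Introduction to Linear Optimization* (Athena Scientific, Belmont, MA, 1997), Chapter 9.

[2] R. M. Freund, "Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function," *Mathematical Programming* 51 (1991) 203–222.

[3] M. X. Goemans, "Linear programming," lecture notes for 18.415/6.854 Advanced Algorithms (MIT, Cambridge, MA, 1994).

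[4] C. C. Gonzaga and M. J. Todd, "An $O(\sqrt nL)$-iteration large-step primal-dual affine algorithm for linear programming," *SIAM Journal on Optimization* 2 (1992) 349–359.

[5] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[6] M. Kojima, S. Mizuno and A. Yoshise, "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," *Mathematical Programming* 50 (1991) 331–342.

[7] Yu. Nesterov, "Long-step strategies in interior-point primal-dual methods," *Mathematical Programming* 76 (1997) 47–94.

[8] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach* (Wiley, Chichester, 1997).

[9] C. Roos and J.-Ph. Vial, "Long steps with the logarithmic penalty barrier function in linear programming," Report 89-44, Delft University of Technology (Delft, 1989).

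[10] M. J. Todd, "Potential-reduction methods in mathematical programming," *Mathematical Programming* 76 (1997) 3–45.

[11] K. Tone, "An $O(\sqrt nL)$ iteration large-step logarithmic barrier function algorithm for linear programming," Report 89-B-5, Graduate School of Policy Sciences, Saitama University (Urawa, 1989).

[12] Y. Ye, "An $O(n^3L)$ potential reduction algorithm for linear programming," *Mathematical Programming* 50 (1991) 239–258.

[13] Y. Ye, *Interior Point Algorithms: Theory and Analysis* (Wiley, New York, 1997).
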